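# Ensemble Robustness and Spherical Cubes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Every map that rounds $\mathbb R^d$ to $\mathbb Z^d$ can be flipped somewhere by a tiny perturbation. Kindler, O'Donnell, Rao and Wigderson (2008) found a *random* rounding that separates any two points with probability at most $2\pi$ times their Euclidean distance. Its cells, called spherical cubes, have the optimal surface area $O(\sqrt d)$, but evaluating it takes exponential time. Whether such tilings can be efficient has remained open, and it is the obstacle to efficient, sample-optimal replicable estimation (Hopkins et al., 2024). We give a rounding with optimal stability that runs in polynomial time. It is ensemble robust in the sense of Zahavy et al. (2016): it is constant on any given ball of radius $r$ except with probability $O(\sqrt d\,r)$, which is the best possible order. A variant attains the constant $2\pi+o(1)$ in expected time $d^{3+o(1)}$. The same method gives efficient correlated sampling for all product distributions.

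## 1 Introduction

Rounding lets two parties with nearby vectors agree on a single answer. It is used to partition metric spaces and to make statistical estimates replicable. The standard method shifts the integer grid at random. It separates $x$ and $y$ with probability up to $\|x-y\|_1$, which can be $\sqrt d$ times their Euclidean distance.

This factor is avoidable. Kindler et al. (2008) remove it by trying random shifts until one suits all $d$ coordinates at once, which takes exponentially many trials. The polynomial-time methods known to us recover only logarithmic factors. Hopkins et al. (2024) showed that replicable mean estimation is computationally and statistically equivalent to tiling with low surface area, and left the existence of efficient isoperimetric tilings open.

We solve this problem with a rounding that also has *ensemble robustness*, which Zahavy et al. (2016) introduced to study generalization in deep learning. They observe that each hypothesis in a population may have adversarial examples while the population is robust near every given point. They measure this by taking the worst perturbation first and averaging over hypotheses afterwards.

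We use this measure in one of our guarantees. In our algorithm, a hypothesis is a way of rounding a block of coordinates. We carry a weighted population of hypotheses up a binary tree of blocks. Merging two blocks squares the size of the population, so it must be thinned. We give an unbiased thinning rule, with a parameter $W$, that leaves at most $de^W$ hypotheses on average. It multiplies their mean squared sensitivity by only $1+4\pi^2/W^2$. Since the tree has $\log_2d$ levels, a population of polynomial size loses almost nothing.

## 2 Related Works

Zahavy et al. (2016) extend the algorithmic robustness of Xu and Mannor (2012) to randomized learners. We adapt their definition and use none of their generalization bounds.

Spherical cubes grew out of Raz's (2008) counterexample to strong parallel repetition; see also Alon and Klartag (2009). We take the $\sin^2$ weights and selection by rejection from Kindler et al. (2008). Ball carving (Charikar et al., 1998) gives comparable partitions of Euclidean space, also at exponential cost. Applying these constructions to blocks of logarithmic size is efficient but gains little, as with the almost perfect lattices of Micciancio (2004). Impagliazzo et al. (2022) brought spherical cubes, and their running time, into replicable learning.

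Correlated sampling goes back to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2007). The cost of the general procedures grows with the size of the domain, which is exponential for product distributions. Bun et al. (2023) relate its complexity for general samplable distributions to one-way functions. Our Lemma 5 is in the spirit of the tensorization bounds of Kontorovich (2025).

Merging populations along a tree is divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Unbiased threshold thinning appears in Fearnhead and Clifford (2003). Resampling that varies continuously with a parameter appears in Malik and Pitt (2011) and Corenflos et al. (2021). Our contribution is the thinning rule (1), its sensitivity analysis, and the certified radius of Lemma 4.

## 3 Preliminaries

**Problem setup.** We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed ball.

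**Definition 1 (Randomized Rounding).** A randomized rounding is a measurable map $R:\mathbb R^d\to\mathbb Z^d$, determined by a random seed, such that
$$\|R(x)-x\|_\infty<1,\qquad R(x+z)=R(x)+z\qquad(x\in\mathbb R^d,\ z\in\mathbb Z^d).$$
Its *tile* is $T=R^{-1}(0)$. The integer translates of $T$ partition $\mathbb R^d$, so $T$ has volume one.

**Randomized algorithms.** A seed is a list of independent uniform numbers in $[0,1)$. We count arithmetic operations, comparisons and evaluations of elementary functions. Apart from reducing the input modulo one, sines and floors are taken only of numbers of size $O(d)$. Finite precision is treated at the end of the supplementary material.

**The shifted grid.** For uniform $o\in[0,1)^d$, the map $x\mapsto\lfloor x+o\rfloor$ separates $x$ and $y$ with probability at most $\sqrt d\,\|x-y\|$. It is non-constant on $B(x,r)$ with probability at most $2dr$. We improve both bounds by a factor of order $\sqrt d$.

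## 4 Ensemble Robust Rounding

No realization of $R$ is robust everywhere. Following Zahavy et al. (2016), we fix a neighborhood, let the adversary see the realization, and average over the seed.

**Definition 2 (Ensemble Robustness).** The ensemble robustness of $R$ at $x$ and radius $r$ is
$$\bar\epsilon(x,r)=\mathbb E\max_{z\in B(x,r)}\mathbf 1\{R(z)\ne R(x)\}.$$

All proofs are given in the supplementary material, which also contains the application to replicability.

**Theorem 1.** *There is an absolute constant $C$ and, for every $d$, a randomized rounding such that for all $x,y,r$,*
$$\mathbb P\{R(x)\neq R(y)\}\le C\|x-y\|,\qquad \bar\epsilon(x,r)\le C\sqrt d\,r .$$
*The seed has length $\mathrm{poly}(d)$. For every seed and every input, $R(x)$ is computed with $\mathrm{poly}(d)$ operations.*

The order $\sqrt d\,r$ is optimal at any computational cost. The unit ball contains a cube of side $2/\sqrt d$. By the Brunn–Minkowski inequality, the set of $x$ with $B(x,r)\subseteq T$ therefore has volume at most $e^{-2\sqrt d\,r}$. So the average of $\bar\epsilon(x,r)$ over the unit cube is at least $1-e^{-2\sqrt d\,r}$ for every rounding.

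**Corollary 1.** *With probability at least $1/2$ over the seed, the tile of Theorem 1 has perimeter $O(\sqrt d)$. The translate containing any given point is found with $\mathrm{poly}(d)$ operations.*

By the isoperimetric inequality, every tile has perimeter $\Omega(\sqrt d)$. The constant $C$ from our proof is large. For pairs of points, however, we can match the constant of the exponential-time scheme.

**Theorem 2.** *There is a randomized rounding that uses $d^{3+o(1)}$ operations in expectation on every input and satisfies, for all $x,y$,*
$$\mathbb P\{R(x)\ne R(y)\}\le(2\pi+o(1))\,\|x-y\| .$$

Both roundings come from a sampler for product distributions. Sampling each coordinate separately can pay the sum of the marginal distances. Our sampler pays only the distance between the products.

**Theorem 3.** *Let $0<\delta\le1/2$. There is an algorithm $\mathcal S$ that takes a shared seed and the marginals of a product distribution $P$ on $[k]^d$, and uses $k^2d^{3+o(1)}/\delta$ operations in expectation, up to a constant factor. The law of $\mathcal S(P)$ is within total variation distance $\delta$ of $P$. For all product distributions $P,P'$,*
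$$\mathbb P\{\mathcal S(P)\ne\mathcal S(P')\}\le C\,d_{\rm TV}(P,P'),$$
*where $C$ is an absolute constant.*

## 5 Construction

### 5.1 Settings

By adding dummy coordinates we assume that $d=2^L\ge32$. The parameters are $W\in[2,\ln d]$ and $M\ge1$. Put
$$\tau=\frac{e^{-W}}d,\qquad\beta=\frac{2\pi}W,\qquad p(\xi)=\frac2W\sin^2\Big(\frac{\pi\xi}W\Big)\mathbf 1\{0\le\xi\le W\}.$$
The function $p$ is a continuously differentiable probability density.

The coordinates are the leaves of a complete binary tree. A *word* $a$ at a node $v$ assigns a pair $a_i=(\sigma_i,j_i)\in[k]\times[d]$ to each leaf $i$ below $v$. Words are our hypotheses. The index $j_i$ only splits each symbol into $d$ light copies.

For each internal node $v$, the seed contains independent uniform numbers $\theta_{v,i,a_i}$. Let
$$U_v(a)=\sum_{i\text{ below }v}\theta_{v,i,a_i}\bmod1 .$$
This is tabulation hashing (Carter and Wegman, 1979). The values $U_v(a)$ are uniform. They are pairwise independent, because each of two distinct words uses a table entry that the other does not. One more independent table defines $V(a)$ in the same way for words at the root.

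### 5.2 Thinning and Selection

The input is $P=P_1\times\dots\times P_d$. At leaf $i$, set $w_i(a)=P_i(\sigma_i)/d$. At a node $v$ with children $v',v''$, split a word into its halves $a=a'a''$ and set
$$m=w_{v'}(a')\,w_{v''}(a''),\qquad \xi_v(a)=\ln\frac{m}{\tau U_v(a)},\qquad w_v(a)=\tau e^{\xi_v(a)}p(\xi_v(a)).\tag{1}$$
The weight is zero if $m=0$ or $U_v(a)=0$. The algorithm lists the words of positive weight at $v$ by trying all pairs from the lists of its children. We write $Z_v=\sum_aw_v(a)$, and omit the subscript at the root.

A root word *fires* if $V(a)<w(a)/M$. This completes one *round*, which *succeeds* if exactly one word fires. Rounds use independent seeds, and we select the word of the first successful round. The sampler outputs its symbols $(\sigma_1,\dots,\sigma_d)$.

### 5.3 Rounding

Take $k=2$. In each round, draw independent uniform offsets $o_{i,1}\in[0,1)$ and set $o_{i,2}=o_{i,1}+\frac12\bmod 1$. On input $x$, use
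$$P_i(\sigma)=\sin^2\pi(x_i+o_{i,\sigma}).$$
The selected word outputs $(\lfloor x_i+o_{i,\sigma_i}\rfloor)_{i\le d}$. If none of the first $\lceil4M\ln d\rceil$ rounds succeeds, we use an independent shifted grid.

The weights are $\mathbb Z^d$-periodic, so Definition 1 holds. Each word has weight zero wherever its own output jumps.

## 6 Conclusions

Optimally stable rounding, and tiling with optimal surface area, are possible in polynomial time. The algorithm never needs a hypothesis that is robust everywhere. It keeps a small population whose average sensitivity barely grows under thinning. Our tile comes from a random seed, and a deterministic construction remains open. We also do not know whether near-linear time is possible.

## References

- N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *J. Topol. Anal.*, 2009.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
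- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable. *STOC*, 2023.
- J. L. Carter and M. Wegman. Universal classes of hash functions. *JCSS*, 1979.
- M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
- A. Corenflos, J. Thornton, G. Deligiannidis and A. Doucet. Differentiable particle filtering via entropy-regularized optimal transport. *ICML*, 2021.
- P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. *JRSS B*, 2003.
- B. Galerne. Computation of the perimeter of measurable sets via their covariogram. *Image Anal. Stereol.*, 2011.
- T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.
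- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- A. Kontorovich. On the tensorization of the variational distance. *Electron. Commun. Probab.*, 2025.
- F. Lindsten et al. Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Stat.*, 2017.
- S. Malik and M. Pitt. Particle filters for continuous likelihood evaluation and maximisation. *J. Econometrics*, 2011.
- D. Micciancio. Almost perfect lattices, the covering radius problem, and applications to Ajtai's connection factor. *SIAM J. Comput.*, 2004.
- R. Raz. A counterexample to strong parallel repetition. *FOCS*, 2008.
- H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 2012.
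- T. Zahavy, B. Kang, A. Sivak, J. Feng, H. Xu and S. Mannor. Ensemble robustness and generalization of stochastic deep learning algorithms. arXiv:1602.02389, 2016.

# Supplementary material

## 7 Replicable Estimation via Stable Rounding

An estimator is *$\alpha$-replicable* if two runs with the same seed and independent samples agree with probability at least $1-\alpha$.

**Theorem 4 (Replicable Mean Estimation).** *Let $\varepsilon,\alpha\in(0,1)$. For distributions on $\mathbb R^d$ with covariance at most $I$, there is a polynomial-time $\alpha$-replicable estimator whose output is within $\varepsilon$ of the mean with probability at least $1-\alpha$. It uses $O(d^2/(\varepsilon\alpha)^2)$ samples for $\ell_2$ error and $O(d/(\varepsilon\alpha)^2)$ samples for $\ell_\infty$ error.*

Hopkins et al. (2024) show that these orders are optimal up to logarithmic factors, and attain them inefficiently. Rounding with the shifted grid needs $d$ times as many samples.

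*Proof.* Let $h=\varepsilon/(2\sqrt d)$ for $\ell_2$ error and $h=\varepsilon/2$ for $\ell_\infty$ error. Take $n=\lceil C'd/(h\alpha)^2\rceil$ samples with average $\bar X$, and output $hR(\bar X/h)$ with $R$ from Theorem 1. Two runs differ with probability at most $C\sqrt{2d/n}/h$. Rounding adds error at most $\varepsilon/2$. By Chebyshev's inequality, $\bar X$ is farther than $\varepsilon/2$ from the mean with probability at most $4d/(n\varepsilon^2)$. Both probabilities are at most $\alpha$ for a large constant $C'$. ∎

## 8 Technical Lemmas

The *planted law*, with expectation $\mathbb E^*$, describes a typical member of the weighted population. Under it, each $a_i$ has law $w_i$, each $\xi_v$ has density $p$, and all these variables are independent. For rounding, we apply Lemmas 1, 3 and 4 conditionally on the offsets.

**Lemma 1.** *Fix $P$. All weights are at most $1/d$. Let $f\ge0$ be a function of a word at $v$ and of its values $\xi$ in the subtree of $v$. Then*
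$$\mathbb E\sum_aw_v(a)f(a,\xi(a))=\mathbb E^*f(a,\xi).\tag{2}$$
*Moreover $\mathbb EZ_v=1$ and $\mathbb EZ_v^2\le e$. An internal node has at most $1/\tau$ words of positive weight on average.*

*Proof.* Leaf weights are at most $1/d$, and the others are at most $\tau e^W\cdot2/W\le1/d$. Hence $m\le d^{-2}\le\tau$ in (1).

Fix a word and condition on all tables below $v$. For any $g\ge0$, the substitution $\xi=\ln(m/\tau U)$ gives
$$\mathbb E[w_v(a)g(\xi_v(a))]=\int_0^1\frac mU\,p(\xi)g(\xi)\,dU=m\int_{\ln(m/\tau)}^\infty pg=m\int_0^Wpg .$$
The two subtrees are independent, so (2) follows by induction. Taking $f=1$ gives $\mathbb EZ_v=1$.

Under the same conditioning, the weights at $v$ are pairwise independent. Each has mean $m$ and second moment at most $m/d$. Therefore
$$\mathbb EZ_v^2\le\mathbb EZ_{v'}^2\,\mathbb EZ_{v''}^2+1/d\le(1+1/d)\,\mathbb EZ_{v'}^2\,\mathbb EZ_{v''}^2 .$$
Leaves have $Z_i=1$ and there are $d-1$ internal nodes, so $\mathbb EZ_v^2\le e$.

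Finally, positive weight requires $U_v(a)<m/\tau$. Summing these probabilities gives $\mathbb E[Z_{v'}Z_{v''}]/\tau=1/\tau$. ∎

By independence of the subtrees, a node tries at most $\max\{\tau^{-2},(kd)^2\}$ pairs on average. Computing partial hash sums and writing words costs $O(d)$ per listed word. So one round has expected cost
$$O\big(d^3(e^{2W}+k^2)\big).\tag{3}$$

**Lemma 2.** *Let words fire according to weights $0\le\tilde w\le w$ that do not depend on $V$. The probability $q$ that a round succeeds on input $x$ satisfies*
$$Mq\ge\mathbb E\sum_a\tilde w(a)-e/M .$$
*For any set $X$ of inputs containing $x$, the selection is non-constant on $X$ with probability at most*
$$\frac1{Mq}\,\mathbb E\sum_a\Big(\sup_X\tilde w(a)-\inf_X\tilde w(a)\Big).$$

*Proof.* Given the weights, pairwise independence shows that $a$ fires alone with probability at least $(\tilde w(a)/M)(1-Z/M)$. Sum over $a$ and use $\mathbb EZ^2\le e$.

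A word fires on only part of $X$ only if $MV(a)$ lies between the infimum and the supremum of its weight. If the selection is non-constant, this happens in some round that is reached on input $x$. Round $j$ is reached with probability at most $(1-q)^{j-1}$, independently of its own seed. Sum over $j$ and $a$. ∎

For rounding, suppose one word is selected throughout a connected set. Its weight is positive there, so no $x_i+o_{i,\sigma_i}$ meets an integer, and its output is constant. If $Mq\ge1/4$, the final shifted grid is reached with probability at most $1/d$. For continuously differentiable $\tilde w$ and $u=y-x$, we obtain
$$\mathbb P\{R(x)\ne R(y)\}\le\frac1{Mq}\int_0^1\mathbb E\sum_a\big|u\cdot\nabla\tilde w(a)\big|_{x+tu}\,dt+\frac{\|u\|}{\sqrt d},\tag{4}$$
$$\bar\epsilon(x,r)\le\frac{2r}{Mq}\,\mathbb E\sum_a\sup_{B(x,r)}\|\nabla\tilde w(a)\|+2r.\tag{5}$$

**Lemma 3.** *Let $P^t$, $0<t<1$, be a continuously differentiable path of product distributions. Put $s_i=\frac{d}{dt}\ln P^t_i(\sigma_i)$ and $\kappa=(1+\beta^2)^{L/2}$. Then*
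$$\mathbb E\sum_a\Big|\frac{dw(a)}{dt}\Big|\le\kappa\,\min\Big\{\Big(\sum_i\mathbb E^*s_i^2\Big)^{1/2},\ 2\,\mathbb E^*\Big(\sum_is_i^2\Big)^{1/2}\Big\}.$$

*Proof.* For a fixed seed, (1) is a continuously differentiable function of $m\ge0$. All weights are therefore continuously differentiable in $t$. Being nonnegative, they have derivative zero wherever they vanish.

Put $\psi(\xi)=p'(\xi)/p(\xi)=\beta\cot(\pi\xi/W)$. Where the weight is positive,
$$(\ln w_v)'=(1+\psi(\xi_v))\big((\ln w_{v'})'+(\ln w_{v''})'\big).$$
Thus $(\ln w)'=\sum_iA_is_i$, where $A_i=\prod_{v\text{ above }i}(1+\psi(\xi_v))$. By (2), the quantity to be bounded is $\mathbb E^*|\sum_iA_is_i|$.

We have $\int\psi p=0$ and $\int\psi^2p=\beta^2$, so $\mathbb E^*A_i^2=\kappa^2$. The $s_i$ are independent, centered, and independent of $(A_i)_i$. Cauchy–Schwarz gives the first bound. For the second, symmetrization given $(A_i)_i$ yields
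$$\mathbb E^*\Big|\sum_iA_is_i\Big|\le2\,\mathbb E^*\Big(\sum_iA_i^2s_i^2\Big)^{1/2}.$$
Now apply Jensen's inequality given $(s_i)_i$. ∎

To control whole balls, we attach a *certified radius* to each word of the rounding scheme. At a leaf, let $\rho_i=|\sin\pi(x_i+o_{i,\sigma_i})|/(2\pi)$. At an internal node, let $\rho_v=0$ if the weight is zero, and otherwise
$$\rho_v=b(\xi_v)H,\qquad H=(\rho_{v'}^{-2}+\rho_{v''}^{-2})^{-1/2},\qquad b(\xi)=\frac{S}{S+\beta},\qquad S=\sin\frac{\pi\xi}W .$$
In particular $\rho_v\le\min\{\rho_{v'},\rho_{v''}\}\le1$.

**Lemma 4.** *Each $\rho_v(a)$ is a $1$-Lipschitz function of $x$. Wherever the weight is positive, $\|\nabla\ln w_v(a)\|\le1/\rho_v(a)$. At the root,*
$$\mathbb E^*\rho^{-2}\le8\pi^2d\,(1+2\beta)^{2L}.$$

*Proof.* The first two claims hold at leaves. Since $|\psi|\le\beta/S$ and $|S'|\le\beta/2$,
$$b\,|1+\psi|\le1,\qquad|b'|=\frac{\beta|S'|}{(S+\beta)^2}\le\frac{\beta}{S+\beta}=1-b .$$
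The children depend on disjoint coordinates. By induction, where the weight is positive,
$$\|\nabla\xi_v\|\le1/H,\qquad\|\nabla H\|^2\le(H/\rho_{v'})^6+(H/\rho_{v''})^6\le1 .$$
Hence $\|\nabla\ln w_v\|\le|1+\psi|/H\le1/\rho_v$ and $\|\nabla\rho_v\|\le b+|b'|\le1$. At the boundary of this region, either a child's radius or $b(\xi_v)$ tends to zero. So $\rho_v$ is continuous, and thus $1$-Lipschitz everywhere.

At a leaf, each of the two symbols contributes at most $4\pi^2$ to $\mathbb E^*\rho_i^{-2}$. Also
$$\int b^{-2}p=\frac2W\int_0^W(S+\beta)^2=1+\frac{8\beta}\pi+2\beta^2\le(1+2\beta)^2 .$$
The last claim follows from $\rho_v^{-2}=b(\xi_v)^{-2}(\rho_{v'}^{-2}+\rho_{v''}^{-2})$ and independence. ∎

**Lemma 5.** *Let $P^0\ne P^1$ be product distributions, and let $P^t$ be the product with marginals $(1-t)P_i^0+tP_i^1$. There is $\lambda>0$ such that*
$$\int_0^1\mathbb E_{P^t}\Big(\sum_is_i^2\Big)^{1/2}dt\le6\lambda,\qquad d_{\rm TV}(P^0,P^1)\ge c\min\{1,\lambda\},$$
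*where $c>0$ is an absolute constant.*

*Proof.* Let $\mu_i=(P_i^0+P_i^1)/2$, and on its support let $\zeta_i=(P_i^1-P_i^0)/(2\mu_i)\in[-1,1]$. By continuity, choose $\lambda$ with
$$\sum_i\mathbb E_{\mu_i}\min\{\zeta_i^2/\lambda^2,\ |\zeta_i|/\lambda\}=1 .$$
We have $s_i=2\mu_i\zeta_i/P_i^t$ and $P_i^t\ge2\mu_i\min\{t,1-t\}$. Therefore
$$\mathbb E_{P^t}\sum_i|s_i|\mathbf 1\{|\zeta_i|>\lambda\}\le2\lambda,\qquad\mathbb E_{P^t}\sum_is_i^2\mathbf 1\{|\zeta_i|\le\lambda\}\le\frac{2\lambda^2}{\min\{t,1-t\}} .$$
Adding the first bound to the square root of the second and integrating gives $6\lambda$.

Let $g_i$ be $\zeta_i/\lambda$ clipped to $[-1,1]$, and put $\lambda_i=\mathbb E_{\mu_i}\zeta_ig_i\in[0,1]$. Then $\sum_i\lambda_i=\lambda$ and $\sum_i\mathbb E_{P_i^0}g_i^2\le2$. Take $\omega=\omega_0/\max\{1,\lambda\}$ for a small absolute constant $\omega_0$. Define
$$\phi_i^t=\mathbb E_{P_i^t}e^{\mathrm i\omega g_i},\qquad\Phi^t=\prod_i\phi_i^t .$$
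Since $|\zeta_i|g_i^2\le\zeta_ig_i$, Taylor expansion gives $\phi_i^1-\phi_i^0=2\mathrm i\omega\lambda_i(1+O(\omega))$. Also $\phi_i^0=1+O(\omega)$. It follows that
$$\Phi^1/\Phi^0=\exp\big(2\mathrm i\omega\lambda(1+O(\omega))\big).$$
Moreover $|\phi_i^0|\ge1-\frac{\omega^2}2\mathbb E_{P_i^0}g_i^2$, so $|\Phi^0|\ge1-\omega^2$. As $\omega\lambda\le\omega_0$, we get $|\Phi^1-\Phi^0|\ge\omega\lambda$ when $\omega_0$ is small. The left side is at most $2d_{\rm TV}(P^0,P^1)$. ∎

## 9 Proof of Theorem 1

Take $W=\ln d$, $M=11$ and
$$K=54\sqrt d\,(1+2\beta)^L=O(\sqrt d).$$
Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right, so that $0\le\chi'\le2$. Put $c_\ell=(1+\frac\ell{L+1})/K$. For an internal node $v$ of height $\ell\in[1,L]$, define
$$y_v(a)=w_v(a)\,\chi\Big(\frac{\rho_v(a)-c_\ell}{c_{\ell+1}-c_\ell}\Big),\qquad Y=\sum_{v,a}y_v(a).$$
Words fire according to $\tilde w=\hat wG$, where
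$$\hat w=w\,\chi(K\rho-2),\qquad G=1-\chi(Y/d^2-1).$$
The first cutoff removes fragile words, and the second removes overcrowded rounds. These functions are continuously differentiable in $x$.

**Running time.** At height $\ell\ge1$, list only the words with $\rho_v>c_{\ell+1}$. Radii decrease up the tree, so a word with $\rho_v>c_\ell$ has both halves in the children's lists. We can therefore compute $Y$ exactly, node by node. Since $c_{L+1}=2/K$, the root list contains every word with $\hat w>0$. If the running total of $Y$ reaches $2d^2$, then $G=0$ and we end the round.

A listed word has $S/\beta\ge\rho_v>1/K$, so its weight is at least $2\tau\beta^2/(WK^2)=d^{-O(1)}$. It contributes its full weight to $Y$. Every list that is passed upward thus has polynomial length, for every seed and input. There are $O(\log d)$ rounds, each with $O(d^2L)$ seed entries.

**Success probability.** By Lemma 4 and Markov's inequality, $\rho<3/K$ has planted probability at most $72\pi^2/54^2<1/4$. By Lemma 1 and Cauchy–Schwarz, summing over internal nodes,
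$$\mathbb E\Big[Z\sum_vZ_v\Big]\le ed.\tag{6}$$
Since $Y\le\sum_vZ_v$, this gives $\mathbb E[Z\mathbf 1\{Y>d^2\}]\le e/d$. Hence
$$\mathbb E\sum_a\tilde w(a)\ge1-\frac14-\frac ed\ge\frac12 .$$
Lemma 2 now gives $Mq\ge\frac12-\frac e{11}\ge\frac14$.

**Balls.** The claim is trivial for $r>1/(4K)$, so let $B=B(x,r)$ with $r\le1/(4K)$. By Lemma 4,
$$\|\nabla\hat w\|\le3Kw,\qquad\|\nabla y_v\|\le(2L+3)Kw_v\le5LKw_v .$$
These functions and their gradients vanish unless the radius exceeds $1/K$. If it does so at some point of $B$, it is at least $1/(2K)$ throughout $B$. The weight on $B$ is then at most $e^{2Kr}\le2$ times its value at $x$. With the right sides evaluated at $x$, we get
$$\sup_B\hat w\le2w,\qquad\sup_B\|\nabla\hat w\|\le6Kw,\qquad\sup_B\|\nabla G\|\le\frac{20LK}{d^2}\sum_vZ_v .$$
By (6),
$$\mathbb E\sum_a\sup_B\big(\hat w(a)\|\nabla G\|\big)\le\frac{40eLK}d=O(1).\tag{7}$$
Thus $\mathbb E\sum_a\sup_B\|\nabla\tilde w(a)\|\le6K+O(1)$, and (5) gives $\bar\epsilon(x,r)=O(\sqrt d\,r)$.

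**Pairs.** Fix an input and put $g=\nabla\hat w/w$, so that $\|g\|\le3K$. Average the planted law over the offsets as well. The phases $\varphi_i=x_i+o_{i,\sigma_i}\bmod1$ are then independent with density $2\sin^2\pi\varphi$, and independent of the $\xi_v$.

The function $\hat w$ depends on $x$ only through the numbers $\sin^2\pi\varphi_j$. So $g_i$ equals $\cot\pi\varphi_i$ times a function of these numbers and the $\xi_v$. Replacing $\varphi_i$ by $1-\varphi_i$ preserves the law and changes the sign of $g_i$ alone. Hence $\mathbb E^*g_ig_j=0$ for $i\ne j$.

Tree automorphisms also preserve the law, and they permute the $g_i$ transitively. Hence $\mathbb E^*g_i^2\le9K^2/d$. By (2),
$$\mathbb E\sum_a|u\cdot\nabla\hat w(a)|=\mathbb E^*|u\cdot g|\le\frac{3K}{\sqrt d}\|u\| .$$
Together with (7) at radius zero, this gives $\mathbb E\sum_a|u\cdot\nabla\tilde w(a)|=O(\|u\|)$ at every input. Now apply (4). ∎

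**Proof of Corollary 1.** We use the following formula (Galerne, 2011). For a measurable set $T$ of finite volume, the limit
$$D_u=\lim_{t\downarrow0}\frac{\operatorname{vol}(T\triangle(T+tu))}t$$
exists in $[0,\infty]$, and the perimeter of $T$ is $\mathbb E_uD_u/\mathbb E_u|u_1|$ for a uniform unit vector $u$.

For our tile,
$$\operatorname{vol}(T\triangle(T+tu))=2\int_{[0,1]^d}\mathbf 1\{R(x)\ne R(x+tu)\}\,dx .$$
Theorem 1 and Fatou's lemma give $\mathbb ED_u\le2C$. Since $\mathbb E_u|u_1|=\Theta(d^{-1/2})$, the expected perimeter is $O(\sqrt d)$. Markov's inequality finishes the proof. ∎

## 10 Proof of Theorem 2

Take $\tilde w=w$, $W=(\ln d)^{2/3}$ and $M=e\ln d$. Then
$$\kappa\le\exp(2\pi^2L/W^2)=1+o(1),\qquad Mq\ge1-1/\ln d .$$
Along the path $x+tu$, the two symbols of leaf $i$ have probabilities $\sin^2\pi\varphi$ and $\cos^2\pi\varphi$, where $\varphi=x_i+tu_i+o_{i,1}$. Hence
$$\mathbb E^*s_i^2\le4\pi^2u_i^2(\cos^2\pi\varphi+\sin^2\pi\varphi)=4\pi^2u_i^2 .$$
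By Lemma 3, the integrand in (4) is at most $2\pi\kappa\|u\|$. This proves the stability bound.

Whether a round is reached is independent of its own cost. The expected total cost is therefore at most $1/q$ times (3), which is $d^{3+o(1)}$. ∎

## 11 Proof of Theorem 3

Take $\tilde w=w$, $W=(\ln d)^{2/3}$ and $M=e/\delta$, and run rounds until one succeeds. Lemma 2 gives $Mq\ge1-\delta$, and the cost follows from (3).

By (2), a round succeeds with symbols $\sigma$ with probability at most $P(\sigma)/M$. The output law is thus at most $P/(1-\delta)$ pointwise, so it is within distance $\delta$ of $P$.

Apply Lemma 2 to the path of Lemma 5 from $P$ to $P'$, and use the second bound of Lemma 3. The outputs differ with probability at most
$$\min\Big\{1,\ \frac{12\kappa\lambda}{1-\delta}\Big\}.$$
Since $\kappa$ is bounded by an absolute constant, Lemma 5 shows that this is $O(d_{\rm TV}(P,P'))$. ∎

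**Remark (finite precision).** Fix an input to either rounding and $\eta\in(0,1)$. Evaluate the rounding with the full lists of Section 5.2, which have polynomial expected length.

Each offset, hash value or firing variable that is inspected is uniform given the levels below it. It has $O(1)$ thresholds at which a comparison, a floor or a reduction modulo one changes. For a suitable $\gamma=\eta/\mathrm{poly}(d)$, all these variables are at distance at least $\gamma$ from their thresholds with probability at least $1-\eta$.

On this event, positive weights are at least $(\gamma/d)^{O(1)}$ and positive radii are at least $(\gamma/d)^{O(L)}$. Each of the $L$ levels then magnifies numerical errors by at most $(d/\gamma)^{O(L)}$. So $\mathrm{polylog}(d/\eta)$ bits after the binary point reproduce the exact output with probability at least $1-\eta$.
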